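\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\F}{\mathcal F}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\se}{se}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Certificate of Local Convergence for Single-Chain MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Posterior distributions on cluster allocations are often explored with one long Markov chain Monte Carlo (MCMC) run. Such a run cannot rule out a mode that it never entered, so passing a convergence diagnostic is usually taken to guarantee nothing. We show that a single run can certify convergence on the region it has explored. For any irreducible chain on at most $M$ states, we compute a randomized statistic from $M$ and the pattern of repeated states. With prescribed confidence, and at all inspection times at once, it bounds the Ces\`aro mixing time of the chain restricted to a set that contains every state visited after burn-in. It also gives confidence intervals for posterior means of bounded functions, conditional on that set. Reversibility, mixing assumptions and the unnormalized posterior are not needed. If the chain mixes in $\tmix$ steps, the certificate is informative within $\tmix\sqrt M$ steps, up to logarithmic factors. In the worst case this order is necessary for any diagnostic that treats states as labels, even one that is given their unnormalized probabilities. For a single integrable function we also justify the usual batch-means confidence bound. When an explicit check on the output is passed, its error probability is at most the nominal one plus a universal remainder, apart from runs that stay until their last block in a fixed set which accounts for the error.

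\smallskip
\noindent\emph{Keywords:} Bayesian clustering, Markov chain Monte Carlo, convergence diagnostic, pseudo-convergence, regenerative sampling, optimal stopping.
\end{abstract}

\section{Introduction}\label{sec:intro}

Bayesian clustering places a posterior distribution on the partitions of a data set. There are too many partitions to enumerate, so posterior summaries are estimated by Markov chain Monte Carlo (MCMC). The samplers in use are often slow and need not be reversible, and useful bounds on their mixing times are rarely available. Whether a run can be trusted must then be judged from its output.

The standard tools compare several chains~\cite{GR} or monitor Monte Carlo standard errors along one chain~\cite{JHCN}. None of them can guarantee convergence~\cite{CC}, and the general problem is computationally hard~\cite{BBM}. The best known failure is what Geyer~\cite{Geyer} calls \emph{pseudo-convergence}: the chain stays in one part of the space and samples the posterior conditioned on that part. Asgharian, Lysy and Partovi Nia~\cite{ALP} draw attention to a second failure, in which the chain appears to have converged but gives the wrong relative weights to the states that it does visit. They test for it with a Hotelling statistic, which compares the frequencies of a few probable states with their unnormalized posterior probabilities. The test is calibrated for a fixed chain, as the number of returns to one state tends to infinity. They observe that the mass of the unvisited states cannot be bounded. They leave open both online assessment and models whose unnormalized posterior is unavailable.

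Their distinction raises a basic question. Since pseudo-convergence cannot be excluded, can a single run exclude \emph{everything else}, with no assumption on how the chain mixes?

Existing finite-sample results need more information. Concentration inequalities take a mixing bound as input~\cite{Paulin}, and the data-dependent regenerative bound of~\cite{Jerison} assumes an exponential tail bound on tour lengths. The fully empirical intervals of~\cite{Hsu} concern reversible chains and are informative only after every state has been visited. Birthday arguments work much sooner, but use restarted chains and knowledge of the size of the space: see~\cite{BM} for uniform targets, and~\cite{BOP} for walks on a graph whose number of edges is known. The mixing time of a lazy reversible chain is at most a constant times its worst-case expected intersection time~\cite{PSSS}, but one run does not reveal that expectation. Finally, the local stationarity results of~\cite{LMRRW} describe the law of a slowly mixing chain, and do not assess a given run.

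In this paper we answer the question for finite state spaces. We take a short stretch of the run at a random time, and record how long the chain subsequently stays away from the states in that stretch. Theorem~\ref{thm:cert} converts the longest absence into an upper confidence bound on the Ces\`aro mixing time of the chain restricted to a set containing the rest of the run. It also gives confidence intervals for bounded functions under the posterior conditioned on that set. The result holds online, for every irreducible chain, given only an upper bound on the number of states. Theorem~\ref{thm:clt} gives a sharper conclusion for one function at a time. When an explicit check is passed, the ordinary batch-means bound errs with at most its nominal probability, up to a universal remainder, except through confinement to a fixed set. Theorem~\ref{thm:lower} shows that both guarantees require repeated states, if the diagnostic treats states as labels. For such diagnostics the unnormalized posterior is therefore not needed, and it cannot take the place of repeats.

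The proofs adapt several known ideas. These are the entropy method for random walks (see~\cite{BDKY}), the stopping game of~\cite{DTW}, the stopping-rule view of mixing~\cite{ALW}, and Garsia's proof of Hopf's maximal ergodic lemma~\cite{Garsia}. Here entropy shows that a random stretch of \emph{any} finite chain can serve as an approximate regeneration set. Optimal stopping then identifies a region on which the observed return times are representative.

Section~\ref{sec:clust} describes the clustering setting. Section~\ref{sec:diag} states the diagnostics and their guarantees, and Section~\ref{sec:ill} gives two examples that establish their limits. Section~\ref{sec:disc} lists open problems. All proofs are in Appendix~\ref{app}.

\section{Bayesian Clustering}\label{sec:clust}

Let $c$ be an allocation of $N$ observations $y$ to clusters, and let $\theta$ denote the cluster parameters. The target is $\Pi_c=p(c\mid y)$. There are at most $M=N^N$ allocations, so $\log M$ is moderate even though $M$ is enormous. Typical estimands are the entries of the consensus matrix, which are the posterior means of
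\[
g_{ij}(c)=\I(\text{$i$ and $j$ belong to the same cluster of $c$}).
\]

In conjugate models $\theta$ can be integrated out, and the unnormalized probabilities $\pi_c=Z\Pi_c$ are available. Collapsed Gibbs scans, split-merge moves~\cite{JN} and their compositions are then Markov chains on allocations. The allocations also form a Markov chain under any sampler that alternates exact draws of $\theta\mid c,y$ and $c\mid\theta,y$, whether or not $\pi_c$ can be computed. Theorem~\ref{thm:cert} covers these samplers whenever they are irreducible. For other non-conjugate samplers only the pair $(c,\theta)$ is Markov, and Theorem~\ref{thm:clt} applies through its event $E_1$.

\section{Convergence Diagnostic}\label{sec:diag}

\subsection{Preliminaries}

Except in Theorem~\ref{thm:clt} and Proposition~\ref{prop:pass}(iii), $(X_t)_{t\ge0}$ is an irreducible Markov chain on a finite set $S$, and $M\ge\max(|S|,2)$ is known. Its transition matrix $P$, stationary distribution $\Pi$ and initial distribution are arbitrary and unknown. We write $\Pi(g)$ and $\Pi(g\mid D)$ for the mean of $g$ under $\Pi$ and $\Pi(\cdot\mid D)$.

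For nonempty $D\subseteq S$, the \emph{chain restricted to $D$} is obtained by deleting the times at which $X_t\notin D$. It is also called the trace chain. It is Markov, with a transition matrix $P_D$ whose stationary distribution is $\Pi(\cdot\mid D)$. We measure its speed by the \emph{averaging time}
\begin{equation}\label{eq:H}
H(D)=\max_{x\in D}\ \sup_{n\ge1}\ n\,\Big\|\frac1n\sum_{t=0}^{n-1}P_D^t(x,\cdot)-\Pi(\cdot\mid D)\Big\|_{\mathrm{TV}}.
\end{equation}
From any start, the average of a $[0,1]$-valued function over $n$ steps of the restricted chain has bias at most $H(D)/n$. In particular, the Ces\`aro mixing time of $P_D$ at tolerance $1/4$ is at most $4H(D)+1$. If $P$ is reversible, the ordinary mixing time of the lazy version of $P_D$ is at most a universal multiple of this~\cite{PS}.

A run that stays in $D$ is also a run of the restricted chain, with the same states and the same unnormalized probabilities. This is why conclusions drawn from the run alone have to be conditional.

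\subsection{Diagnostic Tool}

Regenerative sampling~\cite{MTY} cuts a run into tours at its returns to one state. We cut it at its returns to a random stretch of the run. Fix $\alpha\in(0,1)$ and an integer $b\ge0$, and let $q=\lceil16\log M/\alpha\rceil$.
\begin{enumerate}
\item Draw $i$ uniformly from $\{1,\dots,q\}$, independently of the chain. Take $t_0=ib$ as the burn-in time, and let $A=\{X_t:t_0-b\le t\le t_0\}$.
\item Let $t_1<t_2<\cdots$ be the times after $t_0$ at which the chain is in $A$, and let $N_r=t_r-t_{r-1}$.
\item After $R\ge1$ tours, report
\begin{equation}\label{eq:Hhat}
\hat H_R=2\,(2^{J}+qb),\qquad J=J_R=\min\Big\{j\ge1:\ \frac{\alpha\,2^j}{2j(j+1)}\ge\max_{r\le R}N_r\Big\}.
\end{equation}
\end{enumerate}
Up to logarithmic factors, $\hat H_R$ is $(b+\max_rN_r)/\alpha$. Let $n_R=t_R-t_0$, and let $\bar g_R$ be the average of $g(X_t)$ over $t_0\le t<t_R$.

\begin{theorem}\label{thm:cert}
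For every irreducible chain on at most $M$ states there are sets $A\subseteq D_1\subseteq D_2\subseteq\cdots$, depending only on $P$ and $A$, with the following properties.
\begin{enumerate}
\item[(i)] With probability at least $1-\alpha$, simultaneously for all $R\ge1$,
\[
\{X_t:t_0\le t\le t_R\}\subseteq D_{J}\qquad\text{and}\qquad H(D_{J})\le\hat H_R .
\]
\item[(ii)] Let $g:S\to[0,1]$ and $\beta\in(0,1)$. With probability at least $1-\alpha-\beta$, statement (i) holds and, simultaneously for all $R\ge1$,
\begin{equation}\label{eq:ci}
\big|\bar g_R-\Pi(g\mid D_J)\big|\le3\sqrt{\frac{\hat H_R}{n_R}\,\log\frac{2I(I+1)J(J+1)}{\beta}},\qquad I=1+\lfloor\log_2n_R\rfloor .
\end{equation}
\item[(iii)] $D_j=S$ whenever $2^j$ exceeds the largest expected hitting time of $A$.
\end{enumerate}
\end{theorem}

Thus a small value of $\hat H_R/n_R$ certifies that the output is a long run of a well-mixed sampler for $\Pi(\cdot\mid D_J)$. The user may stop as soon as this ratio is small enough. The sets $D_j$ are not computed. What matters is that they are fixed before monitoring starts, that they are the same for every $g$, and that $D_J$ contains every monitored state. In particular, any two such states have their true probability ratio $\pi_x/\pi_y$ under $\Pi(\cdot\mid D_J)$. Applying~\eqref{eq:ci} to the indicators of states chosen in advance therefore bounds the frequency errors tested in~\cite{ALP}, without evaluating $\pi$.

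The interval~\eqref{eq:ci} uses the same time scale for all functions, and can be much wider than the usual one. Our second result justifies the usual one. Divide a run $X_0,\dots,X_{n-1}$ into $k$ \emph{batches} of length $L$, and each batch into $m$ \emph{blocks} of length $b\ge1$, so that $n=kL=kmb$. Let $\bar g$ be the sample mean, and put
\[
U_t=\sum_{i<t}\{g(X_i)-\bar g\},\qquad V=\sum_{j=1}^k(U_{jL}-U_{(j-1)L})^2,\qquad \omega(l)=\max_{|t-t'|\le l}|U_t-U_{t'}|,
\]
where $0\le t,t'\le n$. Here $U$ is the cusum path of~\cite{YM}, and $\se=\sqrt V/n$ is the batch-means standard error with divisor $k$. Let $s>0$ be a forecast of $\sqrt V$ made before the run, for instance from a pilot. Define
\begin{equation}\label{eq:Delta}
\Delta=\max\bigg\{\Big|\frac{\sqrt V}{s}-1\Big|,\ \frac{\omega(2L)}s,\ \sqrt{\frac{k\,\omega(2b)}s},\ k^{-1/3}\bigg\}.
\end{equation}
For a set of states $C$, consider the events
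\begin{align*}
E_1&=\{\text{every block contains a state outside $C$}\},\\
E_2&=\{\text{every two blocks share a state, and $X_t\notin C$ for some $t<n-b$}\}.
\end{align*}
Write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$.

\begin{theorem}\label{thm:clt}
There is a universal constant $c$ such that the following holds. Let $P$ be any Markov kernel on a standard Borel space with an invariant distribution $\Pi$. Let $g$ be real-valued and $\Pi$-integrable, and let $\mu\in\mathbb R$. There is a measurable set $C$, depending only on $P$, $g$ and $\mu$, such that
\begin{equation}\label{eq:trap}
\int_C(g-\mu)\,d\Pi\ge0
\end{equation}
and, for every initial distribution, all $k,m,b,s$, all $z\ge0$ and all $\eta\in(0,1/2]$,
\begin{equation}\label{eq:BE}
\Pr\big(\bar g-z\se\ge\mu,\ \ \Delta\le\eta,\ \ E_1\cup E_2\big)\le\bar\Phi(z)+c\sqrt{\eta\log(1/\eta)} .
\end{equation}
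\end{theorem}

To interpret this, take $\mu=\Pi(g)+\epsilon$ with $\epsilon>0$. The event $\bar g-z\se\ge\mu$ is then an error of the usual lower confidence bound. Suppose that $\Delta$ is small and that every two blocks share a state, both of which can be checked. Beyond its nominal probability and the remainder, the error can then occur only if the chain stayed in $C$ until the last block. By~\eqref{eq:trap}, $\Pi(g\mid C)\ge\mu$ whenever $\Pi(C)>0$, so the claim that the mean is at least $\mu$ is true of the posterior conditioned on $C$. If $0\le g\le1$, then~\eqref{eq:trap} also shows that the missed set $C^c$ has posterior mass at least $\epsilon$. Upper confidence bounds are handled by taking $-g$.

On spaces where states do not repeat, the event $E_1$ gives a weaker conclusion. An excess error then requires the chain to spend a whole block, a fraction $1/(km)$ of the run, inside $C$.

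\subsection{Practical Considerations}\label{sec:prac}

Both theorems hold however slowly the chain mixes. We next check that a chain which mixes well passes the diagnostics. Let $\tmix=\min\{t\ge1:\max_x\tv{P^t(x,\cdot)-\Pi}\le1/4\}$ and $\|\Pi\|_2=(\sum_x\Pi_x^2)^{1/2}\ge M^{-1/2}$.

\begin{proposition}\label{prop:pass}
In (i) and (ii), let the chain be finite, irreducible and aperiodic, let $n\ge2$ be the total run length, and suppose that
\[
a=\Big\lfloor\frac{b-1}{\tmix\lceil2\log_2n\rceil}\Big\rfloor\,\|\Pi\|_2\ \ge1 .
\]
\begin{enumerate}
\item[(i)] With probability at least $1-6/a-2/n$, the chain visits $A$ during every $b\lceil4\log n\rceil$ consecutive times in $(t_0,n]$.
\item[(ii)] If $n=kmb$, every two blocks share a state with probability at least $1-2(km)^2/a-1/n$.
\item[(iii)] For each $\eta>0$ there are $k$ and $m$, depending only on $\eta$, with this property. Along any sequence of chains and functions with $n=kmb\to\infty$ for which $s^{-1}\sum_{t<nu}\{g(X_t)-\Pi(g)\}$, $0\le u\le1$, converges weakly to standard Brownian motion, $\liminf\Pr(\Delta\le\eta)\ge1-\eta$.
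\end{enumerate}
\end{proposition}

Take $b$ to be a large multiple of $\tmix\log n/\|\Pi\|_2$. For fixed $\alpha$, part (i) shows that the burn-in and $\hat H_R$ are $O\{b(\log M+\log^3n)\}$ with high probability. The certificate is therefore informative after
\[
\tmix/\|\Pi\|_2\ \le\ \tmix\sqrt M
\]
steps, up to factors polynomial in $\log M$ and $\log n$. By comparison, one regeneration tour at a single state has mean length at least $1/\max_x\Pi_x$, which is $M$ for a uniform target on $M$ states. If the chain stays in one mode with high probability, the proposition can be applied to the chain restricted to that mode.

It is not necessary to know a good value of $b$. One can use $b=0,1,2,4,\dots$ on the same run, dividing $\alpha$ and $\beta$ by $l(l+1)$ for the $l$th value, and report the best result. Each value costs one table lookup per iteration. The choice $b=0$ is ordinary regeneration at $X_0$, and removes the term in $\log M$ from~\eqref{eq:Hhat}. For simultaneous intervals on the consensus matrix, only $\beta$ has to be divided among the entries.

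\section{Illustration}\label{sec:ill}

Call a rule \emph{nominal} if it is a possibly randomized function of the number of states, the values $g(X_t)$, the unnormalized probabilities $\pi_{X_t}$, and the indicators $\I(X_t=X_{t'})$, for $t,t'<n$. Both of our diagnostics are nominal, and so is that of~\cite{ALP}. Two examples show that such a rule must wait for repeated states. In both, $\pi\equiv1$.

The first concerns the \emph{refresh chain} on $M$ states. At each step it draws a new uniform state with probability $1/T$, where $T\ge1$ is an integer, and otherwise stays put. Its mixing time is at most $2T$.

The second concerns the \emph{two-mode chain}. Fix an integer $z\ge1$. For an integer $p\ge2$, let $n=z^2p^2$ and let $M$ be a multiple of $4p$. Split the states into two equal halves, and let $g=\pm1$ have mean $-2/p$ on the first half and $1/p$ on the second. The chain starts uniformly in the first half. At each step it changes halves with probability $1/n$, and then draws a uniform state in its current half. It is reversible, $\Pi$ is uniform, and $\Pi(g)=-1/(2p)<0$. We compare it with \emph{independent sampling} from $M$ equally likely states on which $g=\pm1$ has mean $1/p$. That mean is about $z$ standard errors above zero.

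\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(i)] Let $n/T\to\infty$ and $n/(T\sqrt M)\to0$. Suppose that a nominal rule outputs $\hat H$ such that, for every irreducible chain on $M$ states, with probability at least $1-\alpha$ some set $D$ containing the second half of the run has $H(D)\le\hat H$. Then $\Pr(\hat H\ge n/400)\ge1-\alpha-o(1)$ for the refresh chain.
\item[(ii)] Let $p\to\infty$ with $z$ fixed and $n/\sqrt M\to0$. Suppose that a nominal rule declares ``$\Pi(g)\ge0$'' with probability at least $1/2$ under independent sampling. Then for the two-mode chain, all large $p$ and every set $C$ with $\int_Cg\,d\Pi\ge0$,
\[
\Pr\big(\text{the rule declares $\Pi(g)\ge0$, and $X_t\notin C$ for some $t<n/2$}\big)\ge\frac1{1600z^2}.
\]
\end{enumerate}
\end{theorem}

By part (i), the worst-case run length $\tmix\sqrt M$ of Section~\ref{sec:prac} is optimal among nominal rules, up to logarithmic factors. Part (ii) exhibits the failure that motivates~\cite{ALP}: a run that visits both modes, in the wrong proportions, and looks convergent. Its probability decays no faster than $z^{-2}$, far more slowly than a normal tail, and the unnormalized posterior does not expose it. Hence the requirement in $E_2$ that blocks share states cannot be dropped.

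\section{Discussion}\label{sec:disc}

On a finite state space, one run of an irreducible chain can certify its own convergence to the posterior conditioned on a set containing everything visited after burn-in. The certificate is valid online and does not use the unnormalized posterior. This addresses both questions left open in~\cite{ALP}, for samplers whose allocations form a Markov chain.

The results do not bound the posterior mass outside $D_J$, in agreement with the impossibility argument of~\cite{ALP}. The constants in Theorem~\ref{thm:cert} are explicit but conservative, and $\hat H_R$ may be much larger than $H(D_J)$. Theorem~\ref{thm:clt} is mainly a structural result, since we have not optimized $c$ and a small remainder needs very many blocks. We report no simulations.

It would be useful to remove $\log M$ from Theorem~\ref{thm:cert}, and to improve the rate in Theorem~\ref{thm:clt}. For diffuse posteriors, $1/\|\Pi\|_2$ is still prohibitive. Theorem~\ref{thm:lower} shows that a faster worst-case certificate must use further information, such as the geometry of partitions or the transition kernel.

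\appendix
\section{Proofs}\label{app}

Let $(\F_t)$ be the natural filtration of the chain, let $T_A=\min\{t\ge0:X_t\in A\}$, and let $\osc h=\max h-\min h$. The letter $c$ denotes universal constants. We use Pinsker's inequality $2\tv{\nu-\nu'}^2\le\KL(\nu\|\nu')$. We also use Ville's inequality: a nonnegative supermartingale started at $w$ ever reaches the level $x$ with probability at most $w/x$.

\subsection{Proof of Theorem~\ref{thm:cert}}

Call a set $A$ \emph{coherent} if there are a distribution $\nu$ and integers $0\le l_y\le qb$ such that
\[
\tv{P^{l_y}(y,\cdot)-\nu}\le1/4\qquad\text{for all }y\in A .
\]

\begin{lemma}\label{lem:coh}
The random stretch $A$ is coherent with probability at least $1-\alpha/2$.
\end{lemma}

\begin{proof}
For $0\le t\le qb$, let $\nu_t=P^{qb-t}(X_t,\cdot)$. This is the conditional law of $X_{qb}$ given $\F_t$, so $(\nu_t)$ is a martingale. Writing $\Ent$ for Shannon entropy, the martingale property gives
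\[
\E\KL(\nu_{ib}\|\nu_{(i-1)b})=\E\Ent(\nu_{(i-1)b})-\E\Ent(\nu_{ib}).
\]
These terms sum over $1\le i\le q$ to at most $\log M$. For fixed $i$, the process $\tv{\nu_t-\nu_{(i-1)b}}^2$, $t\ge(i-1)b$, is a submartingale by convexity. Doob's and Pinsker's inequalities give
\[
\Pr\Big(\max_{(i-1)b\le t\le ib}\tv{\nu_t-\nu_{(i-1)b}}>\tfrac14\Big)\le8\,\E\KL(\nu_{ib}\|\nu_{(i-1)b}).
\]
The average of the right side over $i$ is at most $8\log M/q\le\alpha/2$. Outside this event, take $\nu=\nu_{(i-1)b}$, and take $l_y=qb-t$ for any time $t$ in the stretch with $X_t=y$.
\end{proof}

The next lemma constructs the sets $D_j$. It uses a game in which each step costs one unit, reaching $A$ pays $\tau$, and the player may quit at any time. This is the game that defines the grade of a state in~\cite{DTW}.

\begin{lemma}\label{lem:game}
For nonempty $A\subseteq S$ there are sets $D(\tau)\supseteq A$, increasing in $\tau>0$, such that
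\begin{align}
\E_x\#\{t<T_A:X_t\in D(\tau)\}&\le\tau&&\text{for all }x\in S,\label{eq:in}\\
\Pr\nolimits_x(T_A\le l)&\le l/\tau&&\text{for all }x\notin D(\tau),\ l\ge0,\label{eq:out}
\end{align}
and $\E_xT_A\ge\tau$ for all $x\notin D(\tau)$.
\end{lemma}

\begin{proof}
Start from $v_0=\tau\I_A$. Let $v_{i+1}=\tau$ on $A$ and $v_{i+1}=(Pv_i-1)^+$ off $A$. These functions take values in $[0,\tau]$, and are nondecreasing in both $i$ and $\tau$. Their limit $v$ satisfies the same equations. Put $D=D(\tau)=\{v>0\}$. On $D\setminus A$ we have $Pv-v=1$. Off $D$ we have $v=0$ and $0\le Pv\le1$. Thus $\I_D\le Pv-v\le1$ off $A$. By optional stopping, every stopping time $\rho\le T_A$ satisfies
\[
\E_x\#\{t<\rho:X_t\in D\}\ \le\ \E_xv(X_\rho)-v(x)\ \le\ \E_x\rho .
\]
Taking $\rho=T_A$ gives~\eqref{eq:in} and the last claim. Taking $x\notin D$ and $\rho=T_A\wedge\lfloor l\rfloor$ gives~\eqref{eq:out}.
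\end{proof}

\begin{lemma}\label{lem:poisson}
Let $A$ be coherent, let $D=D(\tau)$, and let $g:S\to[0,1]$. Put $\psi=\{g-\Pi(g\mid D)\}\I_D$. The equation $h-Ph=\psi$ has a solution with $0\le h\le2(\tau+qb)$. Moreover, $H(D)\le2(\tau+qb)$.
\end{lemma}

\begin{proof}
Since $\Pi(\psi)=0$ and $P$ is irreducible, there is a solution $h$, and we may take $\min h=0$. Let $\rho=T_A+l_{X_{T_A}}$. Then
\[
h(x)=\E_x\sum_{t<\rho}\psi(X_t)+\E_xh(X_\rho).
\]
By~\eqref{eq:in}, the expected number of visits to $D$ before $\rho$ is at most $B=\tau+qb$. With $\mu=\Pi(g\mid D)$, the first term therefore lies in $[-\mu B,(1-\mu)B]$, an interval of length $B$. For every $x$, the law of $X_\rho$ is a mixture of the laws $P^{l_y}(y,\cdot)$, so it is within $1/4$ of $\nu$. The second term therefore varies with $x$ by at most $\frac12\osc h$. It follows that $\osc h\le B+\frac12\osc h$, which is the first claim.

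Since $\psi$ vanishes off $D$, stopping at the first return to $D$ gives $h-P_Dh=g-\mu$ on $D$. Hence
\[
\Big|\sum_{t<n}\{P_D^tg(x)-\mu\}\Big|=|h(x)-P_D^nh(x)|\le2B .
\]
Letting $g$ range over indicator functions gives $H(D)\le2B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Let $D_j=D(2^j)$. Part (iii) follows from Lemma~\ref{lem:game}. For the rest, condition on the random index and on the run up to $t_0$. This fixes $A$ and all the $D_j$, and the chain continues from $X_{t_0}$ with transition matrix $P$.

Let $l_j^*=\alpha2^j/\{2j(j+1)\}$. Call $j$ \emph{bad} if the chain leaves $D_j$ after $t_0$, and reaches $A$ within $l_j^*$ steps of the first time it does so. By the strong Markov property and~\eqref{eq:out}, some $j$ is bad with probability at most $\sum_jl_j^*/2^j=\alpha/2$. Suppose that no $j$ is bad. For any $R$, the first $R$ tours have lengths at most $l_J^*$, so none of them contains the first exit from $D_J$. Together with Lemmas~\ref{lem:coh} and~\ref{lem:poisson}, this proves (i).

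For (ii), suppose that $A$ is coherent. Fix $j$, put $B_j=2(2^j+qb)$, and take $\psi$ and $h$ from Lemma~\ref{lem:poisson} with $D=D_j$. For $\lambda>0$ let $u=1+\lambda h$, so that $1\le u\le1+\lambda B_j$. Since $\psi\le1$, we have $\psi/u\ge\psi-\lambda B_j$. Hence
\[
Pu=u\,(1-\lambda\psi/u)\le u\exp(-\lambda\psi+\lambda^2B_j).
\]
With $\Psi_n=\sum_{t=t_0}^{t_0+n-1}\psi(X_t)$, the process $u(X_{t_0+n})\exp(\lambda\Psi_n-\lambda^2B_jn)$ is therefore a supermartingale. It starts below $e^{\lambda B_j}$. By Ville's inequality, with probability at least $1-e^{-\ell}$,
\begin{equation}\label{eq:line}
\Psi_n\le\ell/\lambda+\lambda B_jn+B_j\qquad\text{for all }n .
\end{equation}
We now take a union over dyadic ranges of $n$, as is usual for confidence sequences~\cite{HRMS}. For $2^{i-1}\le n<2^i$, use
\[
\ell=\log\frac{2i(i+1)j(j+1)}\beta>2,\qquad\lambda=\Big(\frac{\ell}{2^{i-1/2}B_j}\Big)^{1/2}.
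\]
The first two terms in~\eqref{eq:line} sum to at most $(2^{1/4}+2^{-1/4})\sqrt{\ell B_jn}$. If $B_j\le n$, the third is at most $\sqrt{\ell B_jn/2}$, and so $\Psi_n\le3\sqrt{\ell B_jn}$. If $B_j>n$, this inequality follows from $\Psi_n\le n$.

Apply the same argument to $1-g$. The failure probabilities, summed over $i$, $j$ and the two signs, total at most $\beta$. Finally, when $j=J$ and the run lies in $D_J$, we have $\Psi_{n_R}=n_R\{\bar g_R-\Pi(g\mid D_J)\}$ and $B_J=\hat H_R$. This gives~\eqref{eq:ci}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}

Let $W_t=\sum_{i<t}\{g(X_i)-\mu\}$, with the chain continued beyond time $n$. Note that $W_{t+1}$ is $\F_t$-measurable. Define
\[
h_0=0,\qquad h_{i+1}=(g-\mu+Ph_i)^+,\qquad h=\lim_ih_i\in[0,\infty],\qquad C=\{h>0\}.
\]
The sequence $h_i$ is nondecreasing, and $h=(g-\mu+Ph)^+$ by monotone convergence. The function $h$ is the value of optimally stopping $W$. The first part of the next lemma is a form of Hopf's maximal ergodic lemma, and we follow the proof in~\cite{Garsia}.

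\begin{lemma}\label{lem:hopf}
The set $C$ satisfies~\eqref{eq:trap}. Moreover, let $\sigma\le\rho$ be bounded stopping times, and suppose that $W_t-W_\sigma\ge-w$ for $\sigma\le t\le\rho$, where $w$ is a constant. Then, on the event $h(X_\sigma)<\infty$,
\begin{equation}\label{eq:stop}
\E[W_\rho-W_\sigma+h(X_\rho)\mid\F_\sigma]\le h(X_\sigma).
\end{equation}
\end{lemma}

\begin{proof}
Each $h_i$ is $\Pi$-integrable. On $C_i=\{h_{i+1}>0\}$ we have $g-\mu=h_{i+1}-Ph_i$. Thus
\[
\int_{C_i}(g-\mu)\,d\Pi\ge\Pi(h_{i+1})-\Pi(Ph_i)=\Pi(h_{i+1})-\Pi(h_i)\ge0 .
\]
The sets $C_i$ increase to $C$, so~\eqref{eq:trap} follows by dominated convergence. Next, $g-\mu+Ph\le h$. Hence $w+W_{t\wedge\rho}-W_\sigma+h(X_{t\wedge\rho})$, $t\ge\sigma$, is a nonnegative supermartingale conditionally on $\F_\sigma$. This gives~\eqref{eq:stop}.
\end{proof}

We also need a one-sided martingale Berry--Esseen bound. Its proof is a Lindeberg argument of a familiar kind (compare~\cite{Bolthausen}).

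\begin{lemma}\label{lem:BE}
Let $0<\eta\le1/10$. Let $Y_1,\dots,Y_k$ be adapted to a filtration $(\mathcal G_j)$, with $|Y_j|\le2\eta$ and $\E[Y_j\mid\mathcal G_{j-1}]\le0$. Then, for all real $x$,
\[
\Pr\Big(\sum_jY_j\ge x,\ \Big|\sum_jY_j^2-1\Big|\le7\eta\Big)\le\bar\Phi(x)+c\sqrt{\eta\log(1/\eta)} .
\]
\end{lemma}

\begin{proof}
Let $G_j$ and $Q_j$ be the partial sums of the $Y_j$ and of the $Y_j^2$. Let $\kappa$ be the first $j$ with $Q_j>1+7\eta$, or $k$ if there is none. Then $Q_\kappa\le1+8\eta$. Put $v=1+9\eta$ and $\gamma=4\sqrt{2\eta\log(1/\eta)}$, and define
\[
F(u,r)=\Phi\Big(\frac{u-x+\gamma}{\sqrt{v-r}}\Big),\qquad r<v .
\]
We have $F_u\ge0$ and $F_{uu}+2F_r=0$. Also $|\partial_u^i\partial_r^lF|\le c(v-r)^{-i/2-l}$ for $i+l\le3$.

For $j\le\kappa$, let $f(y)=F(G_{j-1}+y,Q_{j-1}+y^2)$. Then $f'(0)=F_u(G_{j-1},Q_{j-1})$, $f''(0)=0$, and
\[
f'''=F_{uuu}+6yF_{uur}+12y^2F_{urr}+8y^3F_{rrr}+6F_{ur}+12yF_{rr}.
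\]
For $|y|\le|Y_j|$ we have $y^2\le\eta\le v-Q_j$, so $|f'''(y)|\le c(v-Q_j)^{-3/2}$. By Taylor's formula,
\[
F(G_j,Q_j)-F(G_{j-1},Q_{j-1})\le F_u(G_{j-1},Q_{j-1})Y_j+c\eta Y_j^2(v-Q_j)^{-3/2}.
\]
The first term on the right has nonpositive conditional mean. Since $v-Q_{j-1}\le2(v-Q_j)$, the second terms sum over $j\le\kappa$ to at most $c\eta\int_0^{1+8\eta}(v-r)^{-3/2}dr\le c\sqrt\eta$. Hence
\[
\E F(G_\kappa,Q_\kappa)\le F(0,0)+c\sqrt\eta\le\bar\Phi(x)+c\gamma .
\]
On the event in the lemma, $\kappa=k$ and $v-Q_k\le16\eta$. There $F(G_\kappa,Q_\kappa)\ge\Phi(\sqrt{2\log(1/\eta)})\ge1-\eta$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Dividing $g$ and $\mu$ by $s$ does not change $C$, so take $s=1$. By enlarging $c$ we may assume that $\eta\le1/10$. We may also assume that $k\ge\eta^{-3}$, since otherwise $\Delta>\eta$. Put
\[
w=\eta^2/k,\qquad\xi=\eta/k,\qquad d=W_n,\qquad E=\{\bar g-z\se\ge\mu,\ \Delta\le\eta\}.
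\]
We have $W_t=U_t+td/n$ for $t\le n$. On $E$,
\begin{equation}\label{eq:onE}
d\ge z(1-\eta)\ge0,\qquad|\sqrt V-1|\le\eta,\qquad\omega(2L)\le\eta,\qquad\omega(2b)\le w .
\end{equation}
Let $E_3$ be the event that every block contains a state with $h\le\xi$. Clearly $E_1\subseteq E_3$.

\emph{Step 1: one exit from $C$ makes $h$ small somewhere in every block.}
Let $\sigma$ be the first $t$ with $X_t\notin C$, or $n$ if that is smaller. Let $\rho$ be the first $t\ge\sigma$ at which $h(X_t)>\xi$, or $W_{t+1}-W_\sigma<-w$, or $t=\sigma+2b$. On $\{\sigma<n\}$ we have $h(X_\sigma)=0$, so~\eqref{eq:stop} gives $\E[h(X_\rho)\mid\F_\sigma]\le w$. Therefore
\[
\Pr\big(\sigma<n,\ h(X_\rho)>\xi\big)\le w/\xi=\eta .
\]
Suppose that $E\cap E_2$ occurs and that $h(X_\rho)\le\xi$. The block following the one that contains $\sigma$ ends at a time $t^*<\min(n,\sigma+2b)$. By~\eqref{eq:onE}, $W_{t+1}-W_\sigma\ge-w$ for $\sigma\le t\le t^*$. Thus $\rho>t^*$, and $h\le\xi$ throughout that block. Every block shares a state with it, so $E_3$ occurs. We conclude that
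\begin{equation}\label{eq:step1}
\Pr\big(E\cap(E_1\cup E_2)\big)\le\Pr(E\cap E_3)+\eta .
\end{equation}

\emph{Step 2: moving the batch boundaries gives a supermartingale.}
For $0\le j<k$, let $\sigma_j$ be the first time in the block starting at $jL$ at which $h(X_t)\le\xi$. If there is no such time, let it be the last time in that block. Put $\sigma_k=n$ and $\mathcal G_j=\F_{\sigma_j}$. For $1\le j\le k$, let $\rho_j$ be the first $t\ge\sigma_{j-1}$ at which $t=\sigma_j$ or $W_{t+1}-W_{\sigma_{j-1}}<-\eta$. Define
\[
Y_j=\big\{\min(W_{\rho_j}-W_{\sigma_{j-1}},\,2\eta)-\xi\big\}\,\I\{h(X_{\sigma_{j-1}})\le\xi\}.
\]
Then $Y_j$ is $\mathcal G_j$-measurable and $|Y_j|\le2\eta$. By~\eqref{eq:stop} and $h\ge0$, we have $\E[Y_j\mid\mathcal G_{j-1}]\le0$.

\emph{Step 3: the $Y_j$ are close to the observed batch sums.}
Work on $E\cap E_3$. Since $\sigma_j-\sigma_{j-1}\le2L$, \eqref{eq:onE} gives $\rho_j=\sigma_j$. Put $d_0=\eta\sqrt k/2$ and $d'=\min(d,d_0)$, and let
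\[
y_j=U_{\sigma_j}-U_{\sigma_{j-1}}+d'(\sigma_j-\sigma_{j-1})/n-\xi .
\]
The term in $d'$ lies in $[0,\eta/\sqrt k]$. Hence $|y_j|\le2\eta$ and $Y_j\ge y_j$, with equality if $d\le d_0$. Also
\[
|y_j-(U_{jL}-U_{(j-1)L})|\le2w+\xi+\eta/\sqrt k\le2\eta/\sqrt k .
\]
By the triangle inequality in $\mathbb R^k$, $|(\sum_jy_j^2)^{1/2}-1|\le3\eta$. Using $U_0=U_n=0$ and $\sigma_0<b\le n/k$, we obtain
\begin{equation}\label{eq:yj}
\Big|\sum_jy_j^2-1\Big|\le7\eta,\qquad\sum_jy_j=-U_{\sigma_0}+d'(1-\sigma_0/n)-\eta\ge d'-3\eta .
\end{equation}

\emph{Step 4: conclusion.}
By~\eqref{eq:onE}, \eqref{eq:yj} and Lemma~\ref{lem:BE},
\[
\Pr(E\cap E_3,\ d\le d_0)\le\bar\Phi\big(z(1-\eta)-3\eta\big)+c\sqrt{\eta\log(1/\eta)} .
\]
The first term is at most $\bar\Phi(z)+c\eta$, uniformly in $z\ge0$. On $E\cap E_3\cap\{d>d_0\}$, use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. Together with~\eqref{eq:yj}, this gives
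\[
\prod_j(1+Y_j)\ge\prod_j(1+y_j)\ge e^{d_0-2}.
\]
The product on the left is nonnegative and has mean at most one. This event therefore has probability at most $e^{2-d_0}\le c\sqrt\eta$, since $d_0\ge1/(2\sqrt\eta)$. Combining the two cases with~\eqref{eq:step1} proves~\eqref{eq:BE}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pass}}

Let $l=\tmix\lceil2\log_2n\rceil$ and $r=\lfloor(b-1)/l\rfloor$, so that $a=r\|\Pi\|_2$. We use the standard bound $\max_x\tv{P^{j\tmix}(x,\cdot)-\Pi}\le2^{-j}$~\cite[Section~4.5]{LP}. It shows that the states at times $l,2l,\dots$ up to $n$ can be coupled with independent draws from $\Pi$, with failure probability at most $1/n$. Every $b$ consecutive times include at least $r$ of these draws.

Let $K$ count the equal pairs between two independent samples of size $r$. Then
\[
\E K=a^2,\qquad\operatorname{var}K\le r^2\sum_x\Pi_x^2+2r^3\sum_x\Pi_x^3\le a^2+2a^3 .
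\]
Chebyshev's inequality gives $\Pr(K=0)\le3/a$. A union bound over pairs of blocks proves (ii).

For (i), condition on $t_0$, which we may assume is less than $n$. Let $A'$ be the set formed by $r$ of the draws in the stretch. If $\Pi(A')<1/(2r)$, then $r$ further draws miss $A'$ with probability at least $1/2$. Hence $\Pr\{\Pi(A')<1/(2r)\}\le6/a$. If instead $\Pi(A')\ge1/(2r)$, then the draws in a later interval of length $b\lceil4\log n\rceil$ miss $A'$ with probability at most $\{1-1/(2r)\}^{4r\log n}\le n^{-2}$. There are at most $n$ such intervals, which proves (i).

For (iii), $U_{\lfloor nu\rfloor}/s$ converges weakly to a Brownian bridge. For fixed $k$ and $m$, $\Delta$ is a continuous function of this path in the uniform norm. The bridge has continuous paths and quadratic variation one. Its first two terms in~\eqref{eq:Delta} therefore tend to zero in probability as $k\to\infty$. For fixed $k$, the third tends to zero as $m\to\infty$. Choose $k$ and then $m$ so that the limit of $\Delta$ is less than $\eta$ with probability at least $1-\eta$, and apply the portmanteau theorem.\qed

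\subsection{Proof of Theorem~\ref{thm:lower}}

For (i), take $g\equiv0$. Consider the chain on a directed cycle of $M$ states that advances one step with probability $1/T$, and otherwise stays put. Its stationary distribution is uniform. Couple it with the refresh chain so that they move at the same times. The number of moves is $\{1+o_P(1)\}n/T$, and $n/T=o(\sqrt M)$. With probability $1-o(1)$, every move of either chain therefore leads to a new state, and a nominal rule receives the same input from both.

With probability $1-o(1)$, the second half of the run on the cycle contains at least $n/(4T)$ states. Let $D$ be any set containing them, and put $l=|D|\ge2$. The restricted chain is a directed cycle on $l$ states that advances with probability $1/T$. At each time before $\lfloor lT/8\rfloor$, Markov's inequality shows that it has made fewer than $l/2$ moves with probability at least $3/4$. It is then among the first $\lceil l/2\rceil$ states, whose stationary mass is at most $2/3$. By~\eqref{eq:H}, for large $n$,
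\[
H(D)\ge\lfloor lT/8\rfloor/12\ge n/400 .
\]
The rule must therefore output $\hat H\ge n/400$ with probability at least $1-\alpha-o(1)$ on the cycle, and hence on the refresh chain.

For (ii), let $r=\lfloor p^2/144\rfloor$. For $r<t\le2r$, let $B_t$ be the event that $X_0,\dots,X_{t-1}$ lie in the first half and $X_t,\dots,X_{n-1}$ lie in the second. These events are disjoint, and
\[
\Pr(B_t)=n^{-1}(1-1/n)^{n-2}\ge1/(en).
\]
Given $B_t$, the values $g(X_i)$ are independent. Their law differs from that under independent sampling only in the first $t$ coordinates. Bounding Kullback--Leibler divergence by $\chi^2$ divergence, each of these contributes at most $9/(p^2-1)$. By Pinsker's inequality, the total variation distance is at most $\sqrt{9r/(p^2-1)}=1/4+o(1)$. In both experiments all states are distinct with probability $1-o(1)$. Given $B_t$, the rule therefore declares $\Pi(g)\ge0$ with probability at least $1/4-o(1)$.

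If $\int_Cg\,d\Pi\ge0$, then $\int_{C^c}g\,d\Pi\le-1/(2p)$, so $\Pi(C^c)\ge1/(2p)$. Thus $C^c$ occupies at least a fraction $1/(2p)$ of one of the halves. Given $B_t$, the chain makes at least $r$ independent uniform draws from each half before time $n/2$. They all miss $C^c$ with probability at most $\{1-1/(2p)\}^r=o(1)$, uniformly in $C$ and $t$. The probability in the theorem is therefore at least
\[
\frac r{en}\Big\{\frac14-o(1)\Big\}=\frac{1-o(1)}{576\,e\,z^2},
\]
and $576e<1600$.\qed

\begin{thebibliography}{99}\small
\bibitem{ALW} D.~Aldous, L.~Lov\'asz and P.~Winkler. Mixing times for uniformly ergodic Markov chains. \emph{Stochastic Process. Appl.} 71 (1997), 165--185.
\bibitem{ALP} M.~Asgharian, M.~Lysy and V.~Partovi Nia. A convergence diagnostic for Bayesian clustering. arXiv:1712.02750.
\bibitem{BOP} A.~Ben-Hamou, R.~I. Oliveira and Y.~Peres. Estimating graph parameters with random walks. arXiv:1709.00869.
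\bibitem{BDKY} I.~Benjamini, H.~Duminil-Copin, G.~Kozma and A.~Yadin. Disorder, entropy and harmonic functions. \emph{Ann. Probab.} 43 (2015), 2332--2373.
\bibitem{BM} I.~Benjamini and B.~Morris. The birthday problem and Markov chain Monte Carlo. arXiv:math/0701390.
\bibitem{BBM} N.~Bhatnagar, A.~Bogdanov and E.~Mossel. The computational complexity of estimating convergence time. arXiv:1007.0089.
\bibitem{Bolthausen} E.~Bolthausen. Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.} 10 (1982), 672--688.
\bibitem{CC} M.~K. Cowles and B.~P. Carlin. Markov chain Monte Carlo convergence diagnostics: a comparative review. \emph{J. Amer. Statist. Assoc.} 91 (1996), 883--904.
\bibitem{DTW} I.~Dumitriu, P.~Tetali and P.~Winkler. On playing golf with two balls. \emph{SIAM J. Discrete Math.} 16 (2003), 604--615.
\bibitem{Garsia} A.~M. Garsia. A simple proof of E.~Hopf's maximal ergodic theorem. \emph{J. Math. Mech.} 14 (1965), 381--382.
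\bibitem{GR} A.~Gelman and D.~B. Rubin. Inference from iterative simulation using multiple sequences. \emph{Statist. Sci.} 7 (1992), 457--472.
\bibitem{Geyer} C.~J. Geyer. Introduction to Markov chain Monte Carlo. In \emph{Handbook of Markov Chain Monte Carlo}, Chapman and Hall/CRC, 2011.
\bibitem{HRMS} S.~R. Howard, A.~Ramdas, J.~McAuliffe and J.~Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.} 49 (2021), 1055--1080.
\bibitem{Hsu} D.~Hsu, A.~Kontorovich, D.~A. Levin, Y.~Peres, C.~Szepesv\'ari and G.~Wolfer. Mixing time estimation in reversible Markov chains from a single sample path. \emph{Ann. Appl. Probab.} 29 (2019), 2439--2480.
\bibitem{JN} S.~Jain and R.~M. Neal. A split-merge Markov chain Monte Carlo procedure for the Dirichlet process mixture model. \emph{J. Comput. Graph. Statist.} 13 (2004), 158--182.
\bibitem{Jerison} D.~Jerison. A data-dependent DKW inequality for regenerative Markov chains. arXiv:2606.30866.
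\bibitem{JHCN} G.~L. Jones, M.~Haran, B.~S. Caffo and R.~Neath. Fixed-width output analysis for Markov chain Monte Carlo. \emph{J. Amer. Statist. Assoc.} 101 (2006), 1537--1547.
\bibitem{LP} D.~A. Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}, 2nd ed. American Mathematical Society, 2017.
\bibitem{LMRRW} K.~Liu, S.~Mohanty, P.~Raghavendra, A.~Rajaraman and D.~X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. \emph{Proc. FOCS}, 2024.
\bibitem{MTY} P.~Mykland, L.~Tierney and B.~Yu. Regeneration in Markov chain samplers. \emph{J. Amer. Statist. Assoc.} 90 (1995), 233--241.
\bibitem{Paulin} D.~Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. \emph{Electron. J. Probab.} 20 (2015).
\bibitem{PSSS} Y.~Peres, T.~Sauerwald, P.~Sousi and A.~Stauffer. Intersection and mixing times for reversible chains. \emph{Electron. J. Probab.} 22 (2017).
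\bibitem{PS} Y.~Peres and P.~Sousi. Mixing times are hitting times of large sets. \emph{J. Theoret. Probab.} 28 (2015), 488--519.
\bibitem{YM} B.~Yu and P.~Mykland. Looking at Markov samplers through cusum path plots: a simple diagnostic idea. \emph{Stat. Comput.} 8 (1998), 275--286.
\end{thebibliography}

\end{document}
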